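\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, geometry, indentfirst, url}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}

\title{The Spectrum of Dense Barab\'asi--Albert Graphs,\\ One Vertex at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
In the dense Barab\'asi--Albert multigraph on $n$ vertices, each arriving vertex sends $m = cn$ edges to earlier vertices, chosen in proportion to their degrees. For fixed rational $c \in (0,1/2)$ and an initial clique on $m+1$ vertices, Miller and Rysmakhanov found the limiting bulk spectrum of the adjacency matrix and located its top eigenvalue up to an error bounded in probability. We give a short, self-contained proof of both theorems, valid for every fixed rational $c \in (0,1)$. The bulk law comes from following a resolvent as the vertices arrive, with a diagonal shift chosen to cancel the effect of each new row. No coupling, Poissonization, or limit theorem for matrices with independent entries is needed. The same induction proves that the limiting equations have a unique solution, and gives the rate $n^{-1/2}$ in $L^1$ for the Stieltjes transform at each fixed non-real point.

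\tableofcontents

\section{Introduction}

\subsection{Background and related work}

Barab\'asi and Albert \cite{BA} proposed preferential attachment as an explanation for heavy-tailed degrees in growing networks. When each vertex brings a fixed number of edges, the adjacency spectrum is far from the semicircle law \cite{FDBV}. Its largest eigenvalues are governed by the largest degrees \cite{FFF}, and its bulk is studied in \cite{MV}.

Miller and Rysmakhanov \cite{MR} treat the dense Barab\'asi--Albert (B--A) multigraph, in which the number of edges per vertex is proportional to the final size. Theirs is the only earlier proof we know of the two theorems below. For the bulk law they use two couplings, first to a matrix with conditionally Poisson rows and then to a matrix with independent Poisson entries. To the last matrix they apply Zhu's theorem on variance profiles \cite{Zhu}, which is itself proved by truncation and the method of moments. This yields a quadratic vector equation of the kind studied in \cite{AEK}, which they reduce to two scalar equations. Both couplings are used again for the top eigenvalue.

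The reason to pass to independent entries is that the usual resolvent argument deletes an arbitrary row and needs it to be independent of what remains. In a growing graph, a row influences everything that comes later. The \emph{newest} row, however, has a simple law: given the past, it is a sum of $m$ independent random basis vectors. We therefore apply the Schur complement formula only to the newest row, once at each time. The probabilistic input is then a variance bound for one quadratic form (Lemma \ref{lem:quadratic}). One induction (Proposition \ref{prop:flow}) replaces both couplings, Zhu's theorem, and the uniqueness theory for the vector equation.

The ingredients have a long history. Building a matrix by rank-one steps and solving for the Stieltjes transform along characteristics is the original method of Marchenko and Pastur \cite{MP}; see \cite{Pastur, SW} for characteristics in the Wigner setting. Our shift is a discrete characteristic, with the arrival order of the vertices as time. Moving a spectral parameter to absorb a rank-one update is also the mechanism of the barrier method \cite{BSS}. That concentration of quadratic forms can replace independence within a row is well known for sample covariance matrices \cite{BZ, Yaskov}. Symmetric matrices whose individual entries are martingale differences are compared with Gaussian ones in \cite{GNT, MPP}. That hypothesis fails here, since each arriving vertex sends exactly $m$ edges.

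From \cite{MR} we keep the rank-one formula for the mean, the recursions for the mean and variance of the degrees, and the plan of locating the top eigenvalue with one test vector and three estimates. We reprove all of these, now without couplings. Beyond basic linear algebra and probability, we quote only Brouwer's fixed point theorem in the plane and the continuity theorem for Stieltjes transforms.

\subsection{Model and notation}

Fix a rational $c \in (0,1)$, and let $n \to \infty$ through the integers for which $m := cn$ is an integer.
\medskip

\noindent\textbf{The graph:} At time $t_0 := m+1$ we have the complete simple graph on $\{1,\dots,t_0\}$. Let $d(t) = (d_j(t))_{j \le t}$ be the degree vector at time $t$, and let $\F_t$ be the history up to that time. At time $k = t_0+1, \dots, n$, vertex $k$ arrives with $m$ edges. Given $\F_{k-1}$, their other endpoints are independent draws from $\{1,\dots,k-1\}$, with probabilities proportional to $d(k-1)$. The total degree at time $t$ is $m h_t$, where
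\[
h_t \ := \ 2t - m - 1 \ \in \ [cn,\, 2n],
\]
so each endpoint has the law $p_k := d(k-1)/(m h_{k-1})$. The entry $M_{ij}$ of the adjacency matrix $M$ counts the edges between $i$ and $j$ at time $n$. We put
\[
Y \ := \ \frac{M - \E[M]}{\sqrt m}.
\]

\noindent\textbf{The profile:} The function
\[
u(x) \ := \ \left(2\max\{x,c\} - c\right)^{-1/2}, \qquad x \in [0,1],
\]
is positive, Lipschitz, and at most $c^{-1/2}$. Set $u_j := u(j/n)$ and $U := \diag(u_1,\dots,u_n)$.
\medskip

\noindent\textbf{Conventions:} Vectors are padded with zeros, and diagonal matrices are cut to their leading block, as dimensions require. The standard basis vectors are $e_j$. We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\mathbb H := \{z \in \C : \Im z > 0\}$. Constants $C$ and bounds $O(\cdot)$ are deterministic and depend only on $c$, and in Section \ref{sec:bulk} also on $z$. The notation $Z_n = O_\P(a_n)$ means that $Z_n/a_n$ is bounded in probability. We twice use the discrete Gr\"onwall inequality: for nonnegative $a_k$ and $\beta$,
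\begin{equation}\label{eq:gronwall}
a_k \le (1 + C/n)\, a_{k-1} + \beta \ \text{ for } t_0 < k \le n
\qquad \Longrightarrow \qquad
\max_k a_k \le e^C (a_{t_0} + n\beta).
\end{equation}

\subsection{Main results}

For $c < 1/2$, and without the rate \eqref{eq:rate}, the following are Theorems 1.1 and 1.2 of \cite{MR}.

\begin{theorem}[Limiting bulk spectrum]\label{thm:bulk}
Fix a rational $c \in (0,1)$. For every $z \in \mathbb H$, the system
\begin{equation}\label{eq:system}
K \ = \ L - \frac{\sqrt c}{z + L/\sqrt c},
\qquad
L \ = \ -\int_c^1 \frac{u(x)}{z + u(x) K}\, dx
\end{equation}
has exactly one solution $(K,L) = (K(z), L(z))$ in $\mathbb H^2$. The function
\[
G_c(z) \ := \ -\frac{c}{z + L(z)/\sqrt c} \ - \ \int_c^1 \frac{dx}{z + u(x) K(z)}
\]
is the Stieltjes transform $\int (\lambda - z)^{-1} d\mu_c(\lambda)$ of a probability measure $\mu_c$, and the empirical spectral distribution of $Y$ tends to $\mu_c$ weakly in probability. Moreover, for each $z \in \mathbb H$,
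\begin{equation}\label{eq:rate}
\E\abs{\frac1n \Tr (Y - z)^{-1} - G_c(z)} \ \le \ \frac{C(c,z)}{\sqrt n}.
\end{equation}
\end{theorem}

\begin{theorem}[Leading eigenvalue]\label{thm:top}
Fix a rational $c \in (0,1)$, and let $\alpha(c) := c + \frac c2 \log \frac{2-c}{c}$. Then $\lambda_{\max}(M) = \alpha(c)\, n + O_\P(1)$. Equivalently,
\[
\lambda_{\max}\left(\frac{M}{\sqrt m}\right) \ = \ \frac{\alpha(c)}{\sqrt c}\sqrt n + O_\P\bigl(n^{-1/2}\bigr).
\]
\end{theorem}

\section{The expected adjacency matrix}

\begin{lemma}[Rank-one mean]\label{lem:mean}
For all $j \ne k$ we have $\E[M_{kj}] = c\, u_k u_j + O(1/n)$. Consequently,
\begin{equation}\label{eq:mean-p}
\E[p_{kj}] \ = \ \frac{u_k u_j}{n} + O(n^{-2}), \qquad k > t_0, \quad j < k.
\end{equation}
\end{lemma}

\begin{proof}
Inside the initial clique, $M_{kj} = 1$ and $c\,u_k u_j = 1 + O(1/n)$. Now let $k > t_0$, $j < k$, and $s := \max\{j, t_0\}$. We have $d_j(s) = m$, and $\E[d_j(t+1)] = (1 + 1/h_t)\, \E[d_j(t)]$ for $t \ge s$. Since $h_{t+1} = h_t + 2$,
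\[
1 + \frac{1}{h_t} \ = \ \sqrt{\frac{h_{t+1}}{h_t}}\, \bigl(1 + O(n^{-2})\bigr).
\]
The product over $s \le t < k-1$ telescopes, so
\[
\E[M_{kj}] \ = \ m\, \E[p_{kj}] \ = \ \frac{\E[d_j(k-1)]}{h_{k-1}} \ = \ \frac{m}{\sqrt{h_{k-1} h_s}}\, \bigl(1 + O(1/n)\bigr).
\]
Finally, $h_{k-1} = n u_k^{-2} + O(1)$ and $h_s = n u_j^{-2} + O(1)$.
\end{proof}

\section{Fluctuations of the newest row}

For $t_0 < k \le n$, let $y_k := (Y_{kj})_{j<k}$, and let $J_1, \dots, J_m$ be the endpoints chosen by vertex $k$. Then
\[
y_k \ = \ x_k + w_k,
\qquad
x_k \ := \ \frac{1}{\sqrt m}\sum_{i=1}^m \left(e_{J_i} - p_k\right),
\qquad
w_k \ := \ \sqrt m\, \bigl(p_k - \E[p_k]\bigr).
\]
Given $\F_{k-1}$, the vector $x_k$ has mean zero and covariance $S_k := \diag(p_k) - p_k p_k^\top$.

\subsection{Linear forms}

\begin{lemma}\label{lem:linear}
For every deterministic unit vector $a \in \R^n$ and $t_0 < k \le n$,
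\begin{equation}\label{eq:linear}
\E\bigl[(a^\top x_k)^2\bigr] \ \le \ C/n,
\qquad
\E\bigl[(a^\top w_k)^2\bigr] \ \le \ C/n^2.
\end{equation}
Consequently,
\begin{equation}\label{eq:norms}
\E\norm{x_k}^2 \ \le \ C,
\qquad
\E\norm{w_k}^2 + \E\norm{p_k}^2 + \E\norm{S_k}_F^2 \ \le \ C/n.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:mean-p}, $\E[(a^\top x_k)^2] = \E[a^\top S_k a] \le \sum_j a_j^2\, \E[p_{kj}] \le C/n$. Next, the degrees evolve by
\[
d(k) \ = \ (1 + 1/h_{k-1})\, d(k-1) + \sqrt m\, x_k + m e_k .
\]
Since $x_k$ is uncorrelated with $d(k-1)$, the variances $V_k := \operatorname{Var}(a^\top d(k))$ satisfy $V_k \le (1 + C/n) V_{k-1} + C$, with $V_{t_0} = 0$. By \eqref{eq:gronwall}, $V_k \le Cn$. Hence $\E[(a^\top w_k)^2] = V_{k-1}/(m h_{k-1}^2) \le C/n^2$.

Summing \eqref{eq:linear} over $a = e_1, \dots, e_n$ gives the bounds for $x_k$ and $w_k$ in \eqref{eq:norms}. The other two follow from \eqref{eq:mean-p}, since $\E\norm{p_k}^2 = \norm{\E[p_k]}^2 + \E\norm{w_k}^2/m$ and $\norm{S_k}_F \le \norm{p_k} + \norm{p_k}^2 \le 2\norm{p_k}$.
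\end{proof}

\subsection{Quadratic forms}

\begin{lemma}\label{lem:quadratic}
Let $t_0 < k \le n$, and let $A$ be an $\F_{k-1}$-measurable complex $(k-1) \times (k-1)$ matrix with $\norm{A} \le 1$. Then
\begin{align}
\E\abs{x_k^\top A x_k - \Tr(S_k A)}^2 &\ \le \ C/n, \label{eq:quad-x}\\
\E\abs{y_k^\top A y_k - \frac{u_k}{n}\Tr(UA)} &\ \le \ C/\sqrt n. \label{eq:quad-y}
\end{align}
\end{lemma}

\begin{proof}
Replacing $A$ by $(A + A^\top)/2$, we may assume $A = A^\top$. Condition on $\F_{k-1}$. The vectors $\xi_i := e_{J_i} - p_k$ are then independent and centered, with covariance $S_k$ and $\norm{\xi_i}^2 \le 2$. Thus all the summands in
\[
x_k^\top A x_k - \Tr(S_k A)
\ = \
\frac1m \sum_{i} \bigl(\xi_i^\top A \xi_i - \Tr(S_k A)\bigr) + \frac2m \sum_{i < l} \xi_i^\top A \xi_l
\]
are orthogonal to one another. Those in the first sum have mean square modulus at most $4$. Those in the second have mean square modulus $\Tr(A S_k A^* S_k) \le \norm{S_k}_F^2$. The total is at most $4/m + 2\norm{S_k}_F^2$, and \eqref{eq:quad-x} follows from \eqref{eq:norms}.

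To pass to \eqref{eq:quad-y}, note that
\begin{align*}
\abs{y_k^\top A y_k - x_k^\top A x_k} &\ \le \ 2\norm{x_k}\norm{w_k} + \norm{w_k}^2,\\
\abs{\Tr(S_k A) - \frac{u_k}{n}\Tr(UA)} &\ \le \ \sum_{j<k}\abs{p_{kj} - \frac{u_k u_j}{n}} + \norm{p_k}^2
\ \le \ \frac Cn + C\norm{w_k} + \norm{p_k}^2,
\end{align*}
where the last step uses $p_k = \E[p_k] + w_k/\sqrt m$, \eqref{eq:mean-p}, and Cauchy--Schwarz. By \eqref{eq:norms}, both right-hand sides have mean $O(n^{-1/2})$.
\end{proof}

\section{Bulk law}\label{sec:bulk}

Fix $z \in \mathbb H$ and put $\eta := \Im z$.

\subsection{The scalar system}

\begin{lemma}\label{lem:exist}
The system \eqref{eq:system} has a solution in $\mathbb H^2$.
\end{lemma}

\begin{proof}
Let $L$ lie in the closed half-disc $\{\Im L \ge 0,\ \abs{L} \le 1/(\eta\sqrt c)\}$. The first equation defines a point $K \in \mathbb H$. The right-hand side of the second equation then lies in $\mathbb H$ and has modulus at most $1/(\eta\sqrt c)$. This is a continuous map of the half-disc into itself, so by Brouwer's theorem it has a fixed point.
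\end{proof}

Let $(K,L) \in \mathbb H^2$ be \emph{any} solution, and define
\[
g(x) \ := \
\begin{cases}
-1/(z + u(x) L), & 0 \le x \le c,\\
-1/(z + u(x) K), & c < x \le 1.
\end{cases}
\]
Then $\Im g > 0$ and $\abs{g} \le 1/\eta$. Since $u = c^{-1/2}$ on $[0,c]$, the system \eqref{eq:system} says that $L = \int_c^1 ug$ and $K = \int_0^1 ug$. In particular $\abs{K} \le C$, so $g$ is $C$-Lipschitz on each of its two pieces. Put
\[
g_j \ := \ g(j/n),
\qquad
L_k \ := \ \frac1n \sum_{j = k+1}^n u_j g_j .
\]
Then $\Im L_k \ge 0$ and $L_n = 0$. Comparing Riemann sums with integrals,
\begin{equation}\label{eq:riemann}
L_{t_0} \ = \ L + O(1/n),
\qquad
\frac1n \sum_{j<k} u_j g_j \ = \ K - L_k + O(1/n).
\end{equation}

\subsection{Adding one vertex at a time}

Let $Y_k$ be the leading $k \times k$ block of $Y$. It is $\F_k$-measurable, because no edge between two of the first $k$ vertices is created after time $k$. Define
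\[
R_k \ := \ \left(Y_k - z - L_k U\right)^{-1}, \qquad t_0 \le k \le n .
\]
The shift $L_k U$ stands in for the vertices that have not yet arrived, and it disappears at the end: $R_n = (Y - z)^{-1}$. Whenever $\Im \ell \ge 0$, we have $\Im\, f^*(Y_k - z - \ell U) f \le -\eta \norm{f}^2$ for all $f \in \C^k$. So the inverse exists, and
\begin{equation}\label{eq:resolvent}
\norm{(Y_k - z - \ell U)^{-1}} \ \le \ 1/\eta .
\end{equation}

\begin{prop}\label{prop:flow}
Let $B = \diag(b_1, \dots, b_n)$ be either $I$ or $U$, and set
\[
\varepsilon_k(B) \ := \ \Tr(B R_k) - \sum_{j \le k} b_j g_j .
\]
Then $\E\abs{\varepsilon_k(B)} \le C\sqrt n$ for $t_0 \le k \le n$.
\end{prop}

\begin{proof}
The initial clique is deterministic, so $Y_{t_0} = 0$ and $R_{t_0}$ is diagonal. By \eqref{eq:riemann}, its $j$-th entry is $g_j + O(1/n)$ for $j \le m$. The one remaining entry is bounded. Thus $\varepsilon_{t_0}(B) = O(1)$.

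For $k > t_0$, we pass from $R_{k-1}$ to $R_k$ through
\[
Q \ := \ \left(Y_{k-1} - z - L_k U\right)^{-1},
\qquad\text{and we write}\qquad
T \ := \ \frac{u_k}{n} \Tr(UQBQ).
\]
The matrix $Q$ is $\F_{k-1}$-measurable. By \eqref{eq:resolvent}, $\norm{Q} \le 1/\eta$ and $T = O(1)$.

\smallskip
\emph{Changing the shift.} Since $L_{k-1} - L_k = u_k g_k/n$, the resolvent identity gives $Q - R_{k-1} = -(u_k g_k/n)\, R_{k-1} U Q$. In particular $\norm{Q - R_{k-1}} = O(1/n)$, so replacing $R_{k-1}$ by $Q$ on the right costs $O(n^{-2})$ in norm. Therefore
\begin{equation}\label{eq:shift}
\Tr(BQ) - \Tr(B R_{k-1}) \ = \ -g_k T + O(1/n).
\end{equation}

\emph{Adding the row.} By the Schur complement formula,
\[
R_k
\ = \
\begin{pmatrix} Q^{-1} & y_k \\ y_k^\top & -z - u_k L_k \end{pmatrix}^{-1}
\ = \
\begin{pmatrix} Q + \gamma\, Q y_k y_k^\top Q & -\gamma\, Q y_k \\ -\gamma\, y_k^\top Q & \gamma \end{pmatrix},
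\]
where $\gamma := -1/(z + u_k L_k + y_k^\top Q y_k)$. As $\gamma$ is an entry of $R_k$, we have $\abs{\gamma} \le 1/\eta$. Taking traces,
\begin{equation}\label{eq:row}
\Tr(B R_k) - \Tr(BQ) \ = \ \gamma \bigl(b_k + y_k^\top QBQ\, y_k\bigr).
\end{equation}

\emph{The cancellation.} Add \eqref{eq:shift} and \eqref{eq:row}, and subtract $b_k g_k$:
\begin{equation}\label{eq:step}
\varepsilon_k(B) - \varepsilon_{k-1}(B)
\ = \
\gamma \bigl(y_k^\top QBQ\, y_k - T\bigr) + (\gamma - g_k)(b_k + T) + O(1/n).
\end{equation}
By \eqref{eq:quad-y}, applied to a constant multiple of $QBQ$, the first term has mean modulus $O(n^{-1/2})$. For the second, the definitions of $\gamma$ and $g_k$ give
\[
\gamma - g_k \ = \ \gamma g_k \bigl(y_k^\top Q y_k - u_k (K - L_k)\bigr).
\]
By \eqref{eq:quad-y} again, $y_k^\top Q y_k$ is within $O(n^{-1/2})$ in $L^1$ of
\[
\frac{u_k}{n}\Tr(UQ)
\ = \
\frac{u_k}{n}\Tr(U R_{k-1}) + O(1/n)
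\ = \
u_k (K - L_k) + \frac{u_k}{n}\, \varepsilon_{k-1}(U) + O(1/n),
\]
where we used \eqref{eq:riemann}. Since $\gamma$, $g_k$ and $b_k + T$ are bounded, \eqref{eq:step} yields
\[
\E\abs{\varepsilon_k(B)} \ \le \ \E\abs{\varepsilon_{k-1}(B)} + \frac Cn\, \E\abs{\varepsilon_{k-1}(U)} + \frac{C}{\sqrt n}.
\]
For $B = U$, the claim follows from \eqref{eq:gronwall}. For $B = I$, it then follows by summing over $k$.
\end{proof}

\subsection{Passing to the limit}

\begin{proof}[Proof of Theorem \ref{thm:bulk}]
Take $k = n$ in Proposition \ref{prop:flow}, divide by $n$, and replace the Riemann sums by integrals:
\[
\E\abs{\frac1n \Tr\bigl(U (Y - z)^{-1}\bigr) - K} \ \le \ \frac{C}{\sqrt n},
\qquad
\E\abs{\frac1n \Tr (Y - z)^{-1} - \int_0^1 g} \ \le \ \frac{C}{\sqrt n}.
\]
The trace in the first bound does not depend on which solution $(K,L)$ was chosen. Letting $n \to \infty$ shows that all solutions in $\mathbb H^2$ have the same $K$, and hence, by \eqref{eq:system}, the same $L$. With Lemma \ref{lem:exist}, there is exactly one solution. Since $\int_0^1 g = G_c(z)$, the second bound is \eqref{eq:rate}.

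The expected spectral distribution of $Y$ has second moment $\frac2n \sum_{k > t_0} \E\norm{y_k}^2$, which is bounded by \eqref{eq:norms}. These distributions are therefore tight, and a subsequence converges to a probability measure $\mu_c$. By \eqref{eq:rate}, its Stieltjes transform is $G_c$.

Finally, we apply the continuity theorem \cite[Theorem 2.4.4(c)]{AGZ}: if the Stieltjes transforms of random probability measures converge in probability, at each point of $\mathbb H$, to that of a deterministic probability measure, then the measures converge to it weakly in probability.
\end{proof}

\section{The outlier eigenvalue}

This section does not use Section \ref{sec:bulk}.

\subsection{Size of the centered matrix}

\begin{lemma}\label{lem:size}
For deterministic unit vectors $a, b \in \R^n$ we have $\E[(a^\top Y b)^2] \le C/n$. Also, $\E\norm{Y}^2 \le C\sqrt n$.
\end{lemma}

\begin{proof}
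Let $X := \sum_k e_k x_k^\top$ and $W := \sum_k e_k w_k^\top$, with all sums over $t_0 < k \le n$. Since $Y = X + W + X^\top + W^\top$, it suffices to prove both bounds for $X$ and for $W$.

The terms of $a^\top X b = \sum_k a_k\, b^\top x_k$ are martingale differences, hence orthogonal. By Cauchy--Schwarz, $(a^\top W b)^2 \le \sum_k (b^\top w_k)^2$. In both cases \eqref{eq:linear} gives the first bound.

For the second bound, $\E\norm{W}^2 \le \sum_k \E\norm{w_k}^2 \le C$ by \eqref{eq:norms}, while
\[
\norm{X}^2 \ = \ \Bigl\| \sum_k x_k x_k^\top \Bigr\|
\ \le \
\sum_k \norm{S_k}_F + \Bigl\| \sum_k \bigl(x_k x_k^\top - S_k\bigr) \Bigr\|_F .
\]
The first term has mean $O(\sqrt n)$ by \eqref{eq:norms}. The matrices $x_k x_k^\top - S_k$ are martingale differences, so the last term has second moment at most $\sum_k \E\norm{x_k}^4$. This is $O(n)$, by \eqref{eq:quad-x} with $A = I$ and the bound $\Tr S_k \le 1$.
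\end{proof}

\subsection{Top eigenvalue of $M$}

\begin{proof}[Proof of Theorem \ref{thm:top}]
Let $v$ be the unit vector in the direction of $(u_1, \dots, u_n)$, and let
\[
\theta \ := \ c \sum_{j=1}^n u_j^2 \ = \ cn \int_0^1 u(x)^2\, dx + O(1) \ = \ \alpha(c)\, n + O(1).
\]
By Lemma \ref{lem:mean}, the symmetric matrix $\E[M] - \theta v v^\top$ has off-diagonal entries $O(1/n)$, and its diagonal entries are $-c u_j^2$. Its absolute row sums are bounded, and hence so is its norm. Thus $N := M - \theta v v^\top$ is within $O(1)$ of $\sqrt m\, Y$ in norm. Lemma \ref{lem:size}, together with $\norm{Yv}^2 = \sum_j (e_j^\top Y v)^2$, gives
\begin{equation}\label{eq:three}
v^\top N v \ = \ O_\P(1),
\qquad
\norm{Nv}^2 \ = \ O_\P(n),
\qquad
\norm{N} \ = \ O_\P(n^{3/4}).
\end{equation}

We finish with a crude form of the Kato--Temple inequality \cite{Kato}. With probability tending to one, $\norm{N} \le \theta/2$. On this event, write any real unit vector as $f = s v + q$, where $q \perp v$ and $s^2 = 1 - \norm{q}^2$. Then
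\[
f^\top M f
\ \le \
\theta \bigl(1 - \norm{q}^2\bigr) + \bigl|v^\top N v\bigr| + 2 \norm{q} \norm{Nv} + \frac\theta2 \norm{q}^2
\ \le \
\theta + \bigl|v^\top N v\bigr| + \frac{2\norm{Nv}^2}{\theta},
\]
by maximizing over $\norm{q}$. In the other direction, $\lambda_{\max}(M) \ge v^\top M v = \theta + v^\top N v$. By \eqref{eq:three}, $\lambda_{\max}(M) = \theta + O_\P(1) = \alpha(c)\, n + O_\P(1)$.
\end{proof}

\section{AI statement}
This paper was written by Claude, an AI system made by Anthropic. Its proofs have not been refereed or formalized.

\end{document}
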